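\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=2.6cm,right=2.6cm,top=2.7cm,bottom=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\mR}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title[A sampling theorem for a KdV system]{A sampling theorem for the boundary control of a KdV system at non-critical lengths}
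\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the linearized KdV equation on an interval of non-critical length $L$, with a right Neumann control that is piecewise constant or acts only on a measurable set of times. For switching times $t_j\uparrow T$ such that the points $(T-t_j)^{-1/2}$ are separated, we prove that the system is exactly controllable at time $T$ if the lower uniform density of these points is larger than $\frac2\pi(L/3)^{3/2}$, and is not if it is smaller. For a measurable set $E$ of times, exact controllability holds if and only if $\{(T-t)^{-1/2};\,t\in E\}$ is thick in the half-line. Null controllability holds whenever $|E|>0$, at a cost at most $e^{C/\sqrt{|E|}}$ for bounded $T$. For the nonlinear equation, the positive results hold for small data, and the obstructions to exact controllability hold for data and controls of any size.
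\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper deals with the Korteweg--de Vries (KdV) equation with a right Neumann boundary control which is not free at every instant. The control is either held constant between prescribed switching times or confined to a prescribed set of times. For $L,T>0$, the linearized system is
\be\label{sys}
\left\{\begin{array}{cl}
y_t+y_x+y_{xxx}=0 & \mbox{in }(0,T)\times(0,L),\\[4pt]
y(\cdot,0)=y(\cdot,L)=0,\quad y_x(\cdot,L)=u & \mbox{in }(0,T),\\[4pt]
y(0,\cdot)=y_0 & \mbox{in }(0,L),
\end{array}\right.
\ee
with real $y_0\in L^2(0,L)$ and $u\in L^2(0,T)$. The nonlinear system is
\be\label{sys-NL}
y_t+y_x+y_{xxx}+yy_x=0\quad\mbox{in }(0,T)\times(0,L),
\ee
with the same initial and boundary conditions. Solutions are taken in
$$
X_T=C([0,T];L^2(0,L))\cap L^2((0,T);H^1_0(0,L)).
$$

By a theorem of Rosier \cite{Rosier}, system \eqref{sys} is exactly controllable in every positive time if and only if $L$ lies outside the critical set
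$$
\cN=\Big\{2\pi\sqrt{(k^2+kl+l^2)/3};\ k,l\in\mathbb N_*\Big\}.
$$
We refer to \cite{CKN,ZL} for critical lengths, and assume throughout that $L\notin\cN$. Nguyen \cite{Nguyen} recently showed that, for small $T$, the cost of null controls is bounded above and below by quantities of the form $Ce^{c/\sqrt T}$, and gave a local counterpart for \eqref{sys-NL}. His proof passes through a system with a skew-adjoint generator, to which Lissy \cite{Lissy} had applied the moment method. The upper bound for \eqref{sys} was found independently by Niu and Xiang \cite[Theorem 1.9]{NX}.

In these results the control may act and vary at all times. Null controls on measurable sets of times are well studied for the heat equation \cite{MS,MRT,PW,AEWZ}, and distributed controls on measurable sets have been considered for the periodic KdV equation \cite{NWX}. We know of no earlier result of this kind for \eqref{sys}, nor of one on its exact controllability by piecewise constant controls. The system is exactly controllable, yet its free flow is smoothing \cite{MRRR}. To reach every state, the control must therefore keep acting, and keep switching, up to time $T$. Our goal is to determine how often it must do so, and at what cost.

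Let $\cU$ be a closed subspace of $L^2(0,T)$. We say that \eqref{sys} is \emph{exactly controllable in $\cU$} if, for all $y_0,y_1\in L^2(0,L)$, some $u\in\cU$ gives $y(T,\cdot)=y_1$. The \emph{cost is at most $M$} if one can ensure
$$
\|u\|_{L^2(0,T)}\le M\big(\|y_0\|_{L^2(0,L)}+\|y_1\|_{L^2(0,L)}\big).
$$
The answers are expressed in the variable $s=(T-t)^{-1/2}$, and involve the constants
\be\label{def-sigma}
\sigma=2\Big(\frac L3\Big)^{3/2}\quad\mbox{and}\quad D_L=\frac\sigma\pi=\frac2\pi\Big(\frac L3\Big)^{3/2}.
\ee

We begin with step controls. Given $0=t_0<t_1<\cdots$ with $t_j\to T$, set $s_j=(T-t_j)^{-1/2}$ and $\Lambda=\{s_j\}_{j\ge0}$. We always assume that $\Lambda$ is \emph{separated}, that is, $s_{j+1}-s_j\ge d$ for all $j$ and some $d>0$. Let $\cU_\Lambda$ be the space of $u\in L^2(0,T)$ which are constant on each $(t_j,t_{j+1})$. The uniform densities of $\Lambda$ are
$$
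D^-(\Lambda)=\liminf_{r\to\infty}\inf_{s\ge0}\frac{\#(\Lambda\cap(s,s+r))}{r},\qquad
D^+(\Lambda)=\limsup_{r\to\infty}\sup_{s\ge0}\frac{\#(\Lambda\cap(s,s+r))}{r}.
$$
Our main result identifies $D_L$ as the critical switching rate.

\begin{theorem}\label{thm-step}
Let $L\notin\cN$, $T>0$, and let $\Lambda$ be separated.
\begin{itemize}
\item[a)] If $D^-(\Lambda)>D_L$, then \eqref{sys} is exactly controllable in $\cU_\Lambda$. More precisely, let $D>D_L$ and $R\ge1$ satisfy
\be\label{cond-D}
\#(\Lambda\cap(s,s+r))\ge Dr\quad\mbox{for all }s\ge0,\ r\ge R.
\ee
Then the cost is at most $e^{CR}$, where $C$ depends only on $L$, $D$, and $d$.
\item[b)] If $D^-(\Lambda)<D_L$, then \eqref{sys} is not exactly controllable in $\cU_\Lambda$.
\item[c)] If $D^+(\Lambda)<D_L$, then the states reachable from $0$ by controls in $\cU_\Lambda$ form a closed subspace of infinite codimension. So do the initial data which such controls can steer to $0$.
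\end{itemize}
\end{theorem}

For example, consider the switching times
\be\label{regular}
t_j=T-\big(T^{-1/2}+j/\nu\big)^{-2},\quad j\ge0.
\ee
If $\nu<D_L$, the system is neither approximately controllable nor null controllable. If $\nu>D_L$, then \eqref{cond-D} holds with $D=(\nu+D_L)/2$ and $R=C(1+T^{-1/2})$. The system is then exactly controllable at a cost at most $e^{C(1+T^{-1/2})}$, with $C=C(L,\nu)$. By the lower bound of \cite{Nguyen}, the power $T^{-1/2}$ cannot be improved even with arbitrary controls.

We turn to measurable sets. Given $E\subset(0,T)$, let $\cU_E$ be the space of $u\in L^2(0,T)$ vanishing outside $E$, and set $E^*=\{(T-t)^{-1/2};\,t\in E\}$. We call $E^*$ \emph{thick} if there are $\gamma\in(0,1)$ and $R\ge1$ such that
\be\label{cond-thick}
|E^*\cap(s,s+R)|\ge\gamma R\quad\mbox{for all }s\ge0.
\ee

\begin{theorem}\label{thm-meas}
Let $L\notin\cN$, $0<T<T_0$, and let $E\subset(0,T)$ have positive measure.
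\begin{itemize}
\item[a)] For every $y_0\in L^2(0,L)$, there is $u\in\cU_E$ such that the solution of \eqref{sys} vanishes at time $T$ and
\be\label{cost-E}
\|u\|_{L^\infty(0,T)}\le e^{C/\sqrt{|E|}}\|y_0\|_{L^2(0,L)}.
\ee
\item[b)] System \eqref{sys} is exactly controllable in $\cU_E$ if and only if $E^*$ is thick. Under \eqref{cond-thick}, the cost is at most $(2/\gamma)^{CR}$.
\end{itemize}
The constant $C$ depends only on $L$ and $T_0$.
\end{theorem}

Thus the upper bound of \cite{Nguyen} persists with $T$ replaced by $|E|$, however the set $E$ is distributed. Exact controllability does depend on this distribution. If $E^*=(T^{-1/2},\infty)\setminus\bigcup_k(k^3,k^3+k)$, then $E$ has left density one at $T$, and exact controllability fails.

Both thresholds carry over to the nonlinear system.

\begin{theorem}\label{thm-NL}
Let $L\notin\cN$ and $0<T<T_0$, with $\Lambda$ and $E$ as in the previous theorems.
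\begin{itemize}
\item[a)] Let $\cU=\cU_\Lambda$ with $D^-(\Lambda)>D_L$, or $\cU=\cU_E$ with $E^*$ thick, and let $M\ge1$ be the above bound on the cost. If $e:=\|y_0\|_{L^2(0,L)}+\|y_1\|_{L^2(0,L)}\le cM^{-2}$, then there are $u\in\cU$ with $\|u\|_{L^2(0,T)}\le2Me$ and a corresponding solution $y\in X_T$ of \eqref{sys-NL} with $y(T,\cdot)=y_1$.
\item[b)] Let $\cU=\cU_\Lambda$ with $D^-(\Lambda)<D_L$, or $\cU=\cU_E$ with $E^*$ not thick. For every $y_0\in L^2(0,L)$, the final states of the solutions $y\in X_T$ of \eqref{sys-NL} with $u\in\cU$ form a meagre subset of $L^2(0,L)$.
\item[c)] There is $\eps_0=\eps_0(L,T_0,E)>0$ such that, if $\|y_0\|_{L^2(0,L)}\le\eps_0$, then some $u\in\cU_E$ satisfying \eqref{cost-E} steers \eqref{sys-NL} from $y_0$ to $0$ at time $T$.
\end{itemize}
The constants $c,C>0$ depend only on $L$ and $T_0$.
\end{theorem}

We do not decide exact controllability in the borderline case $D^-(\Lambda)=D_L$, nor null controllability when $D^-(\Lambda)\le D_L\le D^+(\Lambda)$.

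Let us describe the ideas of the proofs. A wave packet of large time frequency $\omega$, emitted at $x=L$ at time $t$, travels to the left with speed about $3|\omega|^{2/3}$ and is absorbed at $x=0$. It contributes to $y(T,\cdot)$ only if $|\omega|<(L/(3(T-t)))^{3/2}$. In the variable $s$, this moving band of frequencies becomes the fixed band $(-\sigma,\sigma)$. One therefore expects the boundary trace $F(s)$ of the adjoint state to resemble a band-limited function. The number $D_L$ is the Nyquist rate of this band. Our conditions are those of the sampling theorems of Beurling and Landau \cite{Beurling,Landau}, and of the theorem of Logvinenko and Sereda in the form given by Kovrijkine \cite{Kov}. In this picture, the cost $e^{c/\sqrt T}$ comes from the unobserved gap $0<s<T^{-1/2}$.

This resemblance does not prove Theorem \ref{thm-step}. The trace is band-limited only approximately and for large $s$, so a small trace could be hidden in the error. The usual compactness--uniqueness argument does not help, since $\cU_\Lambda$ is not invariant under time translations. The main point of the paper, Proposition \ref{pro-band}, is that decay does not enlarge the band: if $F$ decays like $e^{-as}$ with $0\le a\le\sigma$, then $e^{as}F$ still has local bandwidth at most $\sigma$. Above the Nyquist rate, small samples then improve $a$ by a fixed amount. After finitely many steps $a>\sigma$, and this forces $F$ to be small everywhere. Alternating between zeros and decay is also a feature of work on Fourier uniqueness pairs \cite{RS,KNS}. We use no eigenfunction expansion, and we obtain a new proof of the upper bound of \cite{Nguyen} along the way.

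Section \ref{sect-pre} contains the preliminaries, and Section \ref{sect-band} the results on the bandwidth of the trace. Theorems \ref{thm-step}, \ref{thm-meas}, and \ref{thm-NL} are proved in Sections \ref{sect-step}, \ref{sect-meas}, and \ref{sect-NL}. An interpolation lemma is proved in the appendix.

\section{Preliminaries}\label{sect-pre}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and scalar products. We set $\langle\omega\rangle=1+|\omega|$ and $\widehat\varphi(\xi)=\int_\mR e^{-i\xi x}\varphi(x)\,dx$. Unless otherwise stated, the positive constants $c,C$ depend only on $L$ and may vary from line to line.

\subsection{Duality}

Let $S(t)$ be the semigroup of \eqref{sys} with $u=0$. For real $\phi\in L^2(0,L)$, set $f_\phi(t)=\partial_x(S(t)\phi)(0)$. We use the following facts from \cite[Section 3]{Rosier}. The solution $y\in X_T$ of \eqref{sys} and its trace $y_x(\cdot,0)\in L^2(0,T)$ depend continuously on $(y_0,u)$, and
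\be\label{energy}
\|y(T,\cdot)\|^2+\|y_x(\cdot,0)\|^2_{L^2(0,T)}=\|y_0\|^2+\|u\|^2_{L^2(0,T)}.
\ee
Moreover, since $L\notin\cN$,
\be\label{Rosier}
\|\phi\|\le C\|f_\phi\|_{L^2(0,1)}.
\ee
Hence $\|S(1)\|<1$, and
\be\label{isometry}
\|f_\phi\|_{L^2(t,\infty)}=\|S(t)\phi\|\le Ce^{-ct}\|\phi\|,\qquad\|f_\phi\|_{L^1(0,\infty)}\le C\|\phi\|.
\ee

The operator $(\cV f)(s)=\sqrt2\,s^{-3/2}f(s^{-2})$ is unitary on $L^2(0,\infty)$. By \eqref{isometry}, the map $\phi\mapsto F_\phi:=\cV f_\phi$ is an isometry onto a closed subspace $\cH$ of $L^2(0,\infty)$. Let $\Pi$ be the orthogonal projection onto $\cH$.

Extend a control $u$ by zero and set $u^*=\cV(u(T-\cdot))$. Let $J\phi=\phi(L-\cdot)$. Testing \eqref{sys} against $JS(T-t)\phi$ gives
\be\label{duality}
\langle y(T,\cdot),J\phi\rangle=\langle y_0,JS(T)\phi\rangle-\langle u^*,F_\phi\rangle.
\ee
Given $\cU$, let $P$ be the orthogonal projection onto $\cU^*=\{u^*;\,u\in\cU\}$. By \eqref{duality} and the Hilbert uniqueness method, exact controllability in $\cU$ is equivalent to
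\be\label{obs}
\|F\|\le M\|PF\|\quad\mbox{for all }F\in\cH
\ee
for some $M$. Under \eqref{obs}, there is a linear operator of norm at most $M$ which assigns to each target a control in $\cU$ reaching it from $0$. In particular, the cost is at most $M$.

For $\cU_E$, the projection $P$ is multiplication by the indicator function of $E^*$. For $\cU_\Lambda$, it vanishes on $(0,s_0)$, and on each gap $(s_j,s_{j+1})$ it is the projection onto the multiples of $s^{-3/2}$.

\subsection{The Laplace transform of the trace}

Let $p(x)=p(x,\lambda)$ solve
$$
p'''+p'=\lambda p,\qquad p(0)=p'(0)=0,\quad p''(0)=1,
$$
and set $\Delta(\lambda)=p(L,\lambda)$. These functions are entire in $\lambda$. For large $|\lambda|$,
$$
p(x,\lambda)=\sum_{j=0}^2\frac{e^{r_jx}}{3r_j^2+1},
$$
where the roots of $r^3+r=\lambda$ are $r_j=e^{2\pi ij/3}\lambda^{1/3}+O(|\lambda|^{-1/3})$. Powers are always principal. Therefore $|p|+|p'|\le Ce^{C|\lambda|^{1/3}}$ on $[0,L]$, and
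\be\label{Delta}
\Delta(\lambda)=\frac{e^{L\lambda^{1/3}}}{3\lambda^{2/3}}\big(1+O(|\lambda|^{-1/3})\big)\quad\mbox{as }|\lambda|\to\infty,\ |\arg\lambda|\le3\pi/4.
\ee
If $\Delta(\lambda)=0$, then $e^{\lambda t}p(L-x,\lambda)$ solves \eqref{sys} with $u=0$, so $\re\lambda<0$ by \eqref{isometry}. We can thus fix $\lambda_0>0$ such that $|\Delta|\ge c$ on
$$
\Sigma=\{\re\lambda\ge0\}\cup\{|\lambda|\ge\lambda_0,\ |\arg\lambda|\le3\pi/4\}.
$$
Let $\Gamma_0\subset\Sigma$ be the upward path made of $[-i\lambda_0,i\lambda_0]$ and the half-lines $\pm i\lambda_0+e^{\pm3\pi i/4}\mR_+$. We write $\widetilde f(\lambda)=\int_0^\infty e^{-\lambda t}f(t)\,dt$.

\begin{lemma}\label{lem-Laplace}
Let $f=f_\phi$. Then $\widetilde f=N/\Delta$ for $\re\lambda\ge0$, where $N$ is entire, real on $\mR$, and
\be\label{N-crude}
|N(\lambda)|\le Ce^{C|\lambda|^{1/3}}\|\phi\|.
\ee
The function $f$ extends holomorphically to $|\arg t|<\pi/4$, with
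\be\label{contour}
f(t)=\frac1{2\pi i}\int_{\Gamma_0}e^{\lambda t}\frac{N(\lambda)}{\Delta(\lambda)}\,d\lambda.
\ee
For each $T_1>0$, there is $C=C(L,T_1)$ such that
\be\label{sector}
|f(t)|\le e^{C/\sqrt{|t|}}\|\phi\|\quad\mbox{for }|\arg t|\le\pi/6,\ 0<|t|\le T_1.
\ee
Finally, $S(t)$ is injective for every $t\ge0$.
\end{lemma}

\begin{proof}
We have $\widetilde f(\lambda)=v'(0)$, where $\lambda v+v'+v'''=\phi$ and $v(0)=v(L)=v'(L)=0$. Explicitly,
$$
v(x)=\frac{p(L-x)}{p(L)}\int_0^Lp\phi\,d\xi-\int_x^Lp(\xi-x)\phi(\xi)\,d\xi.
$$
This gives the first assertion with $N=\int_0^L\big(p(L)p'-p'(L)p\big)\phi\,d\xi$.

By Plancherel's theorem, $f$ is the $L^2$ limit, as $\eps\to0_+$, of
$$
\frac1{2\pi i}\int_{i\mR}e^{\lambda t-\eps\sqrt\lambda}\,\frac{N(\lambda)}{\Delta(\lambda)}\,d\lambda.
$$
For $t>0$, the factor $e^{-\eps\sqrt\lambda}$ dominates \eqref{N-crude} in $\Sigma$, so the path can be moved to $\Gamma_0$. Dominated convergence gives \eqref{contour} for $t>0$, and the integral is holomorphic for $|\arg t|<\pi/4$.

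If $|\arg t|\le\pi/6$, then $\re(\lambda t)\le C|t|-c|\lambda||t|$ on $\Gamma_0$. Together with $C|\lambda|^{1/3}\le\frac c2|\lambda||t|+C'|t|^{-1/2}$, this yields \eqref{sector}. If $S(t)\phi=0$, then $f$ vanishes on $(t,\infty)$, hence everywhere, and $\phi=0$.
\end{proof}

In particular, every $F\in\cH$ is holomorphic for $|\arg z|<\pi/8$.

Let $\vartheta(\omega)=2\arg\Delta(i\omega)$, with a continuous choice of the argument, so that $\vartheta'=2\re(\Delta'/\Delta)(i\omega)$. The function $\Delta$ has order $1/3$ and its zeros have negative real part, so Hadamard's factorization gives $\vartheta'>0$. By \eqref{Delta} and Cauchy's estimates,
\be\label{theta}
\vartheta'(\omega)\sim\frac L3|\omega|^{-2/3}\ \mbox{ as }|\omega|\to\infty,\qquad|\vartheta^{(k)}(\omega)|\le C\langle\omega\rangle^{1/3-k}\ \mbox{ for }k=2,3.
\ee
The next identity is of a type familiar from the scattering theory of Lax and Phillips \cite{LP}.

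\begin{lemma}\label{lem-dist}
Let $u\in L^2(\mR)$ be real and let $\widehat v=e^{-i\vartheta}\widehat u$. Set $g(t)=u(-t)$ for $t>0$. Then
$$
\dist(\cV g,\cH)=\|v\|_{L^2(-\infty,0)}.
$$
\end{lemma}

\begin{proof}
By density, we may assume that $u\in C_c^\infty(-T,\infty)$ for some $T>0$. Solve \eqref{sys} for $t>-T$, with the control $u$ and zero initial datum. The Laplace transform of $y$ is that of $u$ multiplied by
$$
\frac{p'(L)}{p(L)}\,p(L-x)-p'(L-x).
$$
Differentiation shows that $p'^2-pp''$ solves the Cauchy problem defining $p(\cdot,-\lambda)$. The derivative of the displayed function at $x=0$ is therefore $-\Delta(-\lambda)/\Delta(\lambda)$, which equals $-e^{-i\vartheta(\omega)}$ at $\lambda=i\omega$. Hence $y_x(\cdot,0)=-v$. By \eqref{duality}, $\|y(0,\cdot)\|=\|\Pi\cV g\|$. Then \eqref{energy} gives $\|v\|^2_{L^2(-\infty,0)}=\|\cV g\|^2-\|\Pi\cV g\|^2$.
\end{proof}

\subsection{Three inequalities}

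The first one is a Remez inequality. It follows from \cite[Lemma 1]{Kov}, applied at a maximum point of $|G|$ in $\overline I$ and to the part of $E$ where $|G|$ is at most twice its mean on $E$.

\begin{lemma}\label{lem-Remez}
Let $I$ be a bounded interval and let $E\subset I$ satisfy $|E|\ge\gamma|I|>0$. Let $G$ be holomorphic with $|G|\le M$ in $\{\dist(z,I)<5|I|\}$, and let $m=\sup_I|G|>0$. Then, with an absolute constant $C$,
$$
m\le(2/\gamma)^{C(1+\ln(M/m))}\,\frac1{|I|}\int_E|G|.
$$
\end{lemma}

The second one is due to Kahane and Beurling \cite{Kahane,Beurling}.

\begin{lemma}\label{lem-BK}
Let $\Lambda=\{s_j\}$ be separated and let $\sigma'>\pi D^+(\Lambda)$. There is $C=C(\Lambda,\sigma')$ such that, for every interval $I$ of length $2\sigma'$ and every finitely supported sequence $(c_j)$,
$$
C^{-1}\sum|c_j|^2\le\int_I\Big|\sum c_je^{-is_j\xi}\Big|^2d\xi\le C\sum|c_j|^2.
$$
\end{lemma}

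The third one is proved in the appendix.

\begin{lemma}\label{lem-interp}
Let $d>0$ and $\beta:=D-\sigma/\pi>0$. There is $C=C(\sigma,D)$ with the following property. Let $R\ge1$ and $h\ge CR$. Let $X\subset(-h,h)$ have mutual distances at least $d$, and assume that $\#(X\cap(-r,r))\ge2Dr$ for $R\le r\le h$. If $G$ is holomorphic near the disc $\{|z|\le h\}$ and $|G(z)|\le Me^{\sigma|\im z|}$ in this disc, then
$$
\sup_{|z|\le1}|G(z)|\le e^{-\beta h}M+2e^{4h/d}\max_X|G|.
$$
\end{lemma}

\section{The bandwidth of the boundary trace}\label{sect-band}

For $F=F_\phi$ and $f=f_\phi$, set
$$
\tau(s)=\|F\|_{L^2(s,\infty)}=\|f\|_{L^2(0,s^{-2})}.
$$
In the next two results we assume that $\|\phi\|\le1$ and that, for some $a,b\ge0$ and $\rho\ge1$,
\be\label{decay}
\tau(s)\le e^{b-as}\quad\mbox{for }0\le s\le\rho.
\ee
Set $q=3(a/2)^{2/3}$, so that $q>L$ if and only if $a>\sigma$. The constants $c_a,C_a$ depend only on $a$ and $L$.

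\begin{lemma}\label{lem-N}
Under \eqref{decay}, we have
\be\label{f-decay}
|\widetilde f(\lambda)|\le C_ae^{b-q(\re\lambda)^{1/3}}\quad\mbox{for }0\le\re\lambda\le(c_a\rho)^3.
\ee
Let $0\le\alpha\le\pi/6$, and define $w\in\mR$ by
\be\label{def-w}
w\cos(\pi/3-\alpha)=L\cos\alpha-q(\cos3\alpha)^{1/3}.
\ee
Then
\be\label{N-fine}
\ln|N(\kappa^3)|\le C_a+b+w\re(e^{-i\pi/3}\kappa)+C_a\rho^{-1/3}|\kappa|^{4/3}\quad\mbox{for }\alpha\le\arg\kappa\le2\pi/3-\alpha.
\ee
\end{lemma}

\begin{proof}
Let $\mu=\re\lambda$ and $m=\lfloor\rho\rfloor$. By the inequality of arithmetic and geometric means, $as+\mu s^{-2}\ge q\mu^{1/3}$ for all $s>0$. We split $\int_0^\infty e^{-\mu t}|f|\,dt$ at the points $k^{-2}$, $1\le k\le m$. By \eqref{isometry}, the interval $(1,\infty)$ contributes at most $Ce^{-\mu}\le Ce^{a-q\mu^{1/3}}$. For $1\le k<m$, the interval $((k+1)^{-2},k^{-2})$ contributes at most
$$
\sqrt2\,k^{-3/2}e^{b-ak-\mu(k+1)^{-2}}\le\sqrt2\,k^{-3/2}e^{a+b-q\mu^{1/3}}.
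$$
The interval $(0,m^{-2})$ contributes at most $e^{a+b-a\rho}$. This proves \eqref{f-decay}, with $c_a=a/q$ if $a>0$ and $c_0=1$.

By \eqref{Delta}, $|\Delta(\lambda)|\le Ce^{L\re\lambda^{1/3}}$ for $\re\lambda\ge0$. On the two sides of the sector in \eqref{N-fine}, we have $\kappa^3=|\kappa|^3e^{\pm3i\alpha}$. Hence \eqref{f-decay} and \eqref{def-w} show that the subharmonic function
$$
\ln|N(\kappa^3)|-w\re(e^{-i\pi/3}\kappa)
$$
is at most $C_a+b$ on these sides, for $|\kappa|\le c_a\rho$. By \eqref{N-crude}, it is at most $C_a(1+|\kappa|)$ everywhere. In the sector, the harmonic function $H(\kappa)=\rho^{-1/3}\re\big((e^{-i\pi/3}\kappa)^{4/3}\big)$ satisfies $H\ge\cos(4\pi/9)\rho^{-1/3}|\kappa|^{4/3}$. After enlarging $C_a$, the function $C_a+b+C_aH$ is thus a majorant on both sides and for $|\kappa|\ge c_a\rho$. The maximum principle gives \eqref{N-fine}.
\end{proof}

We can now prove the key estimate. It is essential that $\delta_0$ and $C_0$ do not depend on $a$.

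\begin{proposition}\label{pro-band}
There are $\delta_0\in(0,1/4]$ and $C_0>0$, depending only on $L$, with the following property. For $0\le a\le\sigma$ and $0<\delta\le\delta_0$, there is $K=K(L,a,\delta)\ge2$ such that $\|\phi\|\le1$ and \eqref{decay} imply
$$
|F(z)|\le\exp\big(b-a\re z+\sigma|\im z|+C_0\delta^{3/2}s\big)\quad\mbox{for }K\le s\le\rho/K,\ |z-s|\le\delta s.
$$
\end{proposition}

\begin{proof}
As $w$ runs over $[0,L]$, the point $\zeta=L-we^{-i\pi/3}$ runs over the chord joining $L$ to $Le^{i\pi/3}$. Set $\kappa_0=(\zeta/3)^{1/2}$ and $\alpha=\arg\kappa_0\in[0,\pi/6]$. The number $2\re\kappa_0^3$ equals $\sigma$ for $w=0$ and $0$ for $w=L$, so we can choose $w$ for which it equals $a$. Since $\sqrt3L/2\le|\zeta|\le L$ on the chord,
\be\label{kappa0}
2\re\kappa_0^3=a,\qquad0\le2\im\kappa_0^3\le\sigma,\qquad c\le|\kappa_0|\le C.
\ee
We have $q=|\zeta|(\cos3\alpha)^{2/3}$, and hence
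$$
q(\cos3\alpha)^{1/3}=\re(\zeta e^{i\alpha})=L\cos\alpha-w\cos(\pi/3-\alpha).
$$
Thus \eqref{def-w} holds for this choice of $w$ and $\alpha$.

We use \eqref{contour} with $t=z^{-2}$. For large $s$, the path can be deformed inside $\Sigma$ into the segment $s^3[\bar\kappa_0^3,\kappa_0^3]$, the curve
\be\label{branch}
\lambda=s^3\kappa^3,\qquad\kappa=\kappa_0+re^{i\pi/4},\quad r\ge0,
\ee
and its complex conjugate. Indeed, $\alpha\le\arg\kappa\le\pi/4$ and $|\kappa|\ge|\kappa_0|$ on \eqref{branch}, and $\arg\lambda\to3\pi/4$ as $r\to\infty$.

Set $Z=s^3z^{-2}=3s-2z+O(\delta^2s)$ and $B=-a\re z+\sigma|\im z|$. By \eqref{kappa0},
\be\label{segment}
\re(\mu Z)-\tfrac32as\le B+C\delta^2s\quad\mbox{for }\mu\in[\bar\kappa_0^3,\kappa_0^3].
\ee
On the segment, $\lambda t=\mu Z$ with such a $\mu$, and $q(\re\lambda)^{1/3}=\frac32as$. For large $K$, estimate \eqref{f-decay} applies there, so the integrand is at most $C_ae^{b+B+C\delta^2s}$.

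On the curve \eqref{branch}, estimates \eqref{Delta} and \eqref{N-fine} give
$$
\Big|e^{\lambda t}\frac{N(\lambda)}{\Delta(\lambda)}\Big|\le C_a|s\kappa|^2\exp\Big(b+\re(\kappa^3Z-s\zeta\kappa)+C_aK^{-1/3}s|\kappa|^{4/3}\Big).
$$
For large $K$, the last term in the exponent is at most $\delta^2s(1+r^3)$. Since $\zeta=3\kappa_0^2$,
$$
\kappa^3Z-s\zeta\kappa=\big(\kappa_0^3Z-3s\kappa_0^3\big)+s\big(3i\kappa_0r^2+e^{3\pi i/4}r^3\big)+(\kappa^3-\kappa_0^3)(Z-s).
$$
The real part of the first term is at most $B+C\delta^2s$, by \eqref{segment}. That of the second is at most $-sr^3/\sqrt2$, because $\im\kappa_0\ge0$. The third has modulus at most $C\delta s(r+r^3)$. If $\delta_0$ is small, Young's inequality bounds the whole exponent by
$$
b+B+C\delta^{3/2}s-sr^3/2,
$$
where $C$ depends only on $L$. The conjugate curve is symmetric. Integrating, we obtain $|F(z)|\le C_as^5e^{b+B+C\delta^{3/2}s}$. It remains to take $K$ so large that $C_as^5\le e^{\delta^{3/2}s}$ for $s\ge K$.
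\end{proof}

The case $a=0$ yields an inequality of Plancherel--P\'olya type. For $h\ge1$ and $s\ge4h$, set
$$
\cM_hF(s)=\sup_{|z|\le h}|F(s+z)|e^{-\sigma|\im z|}.
$$

\begin{proposition}\label{pro-PP}
For every $\eta>0$, there is $K=K(L,\eta)\ge4$ such that
$$
\|\cM_hF\|_{L^2(Kh,\infty)}\le Ke^{\eta h}\|F\|\quad\mbox{for all }F\in\cH,\ h\ge1.
$$
\end{proposition}

\begin{proof}
Constants may depend on $\eta$. Let $\|F\|=1$, so that \eqref{decay} holds with $a=b=0$ and every $\rho$. Choose $\delta\le\delta_0$ with $C_0\delta^{1/2}\le\eta$, and let $K_0$ be the constant of Proposition \ref{pro-band}. In
$$
\Omega=\{x+iv;\ x>K_0,\ 0<v<\delta x\},
$$
the function $G(z)=e^{i(\sigma+2\eta)z}F(z)$ satisfies $|G|\le e^{\eta\delta x-2\eta v}$. In particular, its $L^1$ norm on the non-real part of $\partial\Omega$ is at most $C$.

Apply Cauchy's formula in $\Omega$ to $e^{-\eps z^2}G$ and let $\eps\to0_+$. This gives $G=G_1+G_2$, where $G_1$ and $G_2$ are the Cauchy integrals over the real and non-real parts of $\partial\Omega$. The function $G_1$ belongs to the Hardy space of the upper half-plane, and its $L^2$ norm on each horizontal line is at most $1$. If $x\ge2K_0$ and $0<v\le\delta x/2$, then $|G_2(x+iv)|\le C/x$. Since $F(\bar z)=\overline{F(z)}$, we find $K_1$ such that
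$$
\int_{K_1(1+|v|)}^\infty|F(x+iv)|^2\,dx\le Ce^{2(\sigma+2\eta)|v|}\quad\mbox{for }v\in\mR.
$$
For large $K$ and $s\ge Kh$, the mean value inequality on unit discs gives
$$
\cM_hF(s)^2\le C\iint_{|x|,|v|\le2h}|F(s+x+iv)|^2e^{-2\sigma|v|}\,dx\,dv.
$$
Integrating in $s$, we get $\|\cM_hF\|_{L^2(Kh,\infty)}\le Che^{4\eta h}\le Ce^{5\eta h}$. Now replace $\eta$ by $\eta/5$.
\end{proof}

Conversely, all frequencies in $(-\sigma,\sigma)$ occur in $\cH$. For a function $\varphi$ on $\mR$, let $\varphi_s$ be the restriction of $\varphi(\cdot-s)$ to $(0,\infty)$.

\begin{proposition}\label{pro-packet}
Let $\varphi$ be a real Schwartz function with $\supp\widehat\varphi\subset(-\sigma,\sigma)$. There is $C=C(L,\varphi)$ such that $\dist(\varphi_s,\cH)\le C/s$ for $s\ge1$.
\end{proposition}

\begin{proof}
We may take $s$ large. Set $\ell=2s^{-3}$ and $u(t)=\ell^{-1/2}\varphi((t+s^{-2})/\ell)$, and let $g,v$ be as in Lemma \ref{lem-dist}. Then
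$$
\cV g(s+\xi)=(1+\xi/s)^{-3/2}\,\varphi\Big(\frac s2\big(1-(1+\xi/s)^{-2}\big)\Big).
$$
The argument of $\varphi$ is increasing in $\xi$, and equals $\xi+O(\xi^2/s)$ for $|\xi|\le\sqrt s$. In this range, $|\cV g(s+\xi)-\varphi(\xi)|\le Cs^{-1}\langle\xi\rangle^{-1}$. Outside it, both functions have $L^2$ norm $O(1/s)$, by a change of variables and the rapid decay of $\varphi$. Thus $\|\cV g-\varphi_s\|\le C/s$. It remains to estimate
$$
v(t)=\frac{\ell^{1/2}}{2\pi}\int_\mR e^{-i(\vartheta(\omega)-\omega s^{-2}-\omega t)}\,\widehat\varphi(\ell\omega)\,d\omega\quad\mbox{for }t<0.
$$

On the support of the integrand, $|\omega|\le\sigma'/\ell$ for a fixed $\sigma'<\sigma$. By \eqref{def-sigma}, $\frac L3(\sigma/\ell)^{-2/3}=s^{-2}$. Using \eqref{theta} and $\vartheta'>0$, we obtain, on this support and for large $s$,
$$
\Psi:=\vartheta'(\omega)-s^{-2}-t\ge c\langle\omega\rangle^{-2/3}+|t|.
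$$
For $k=1,2$, we have $|\partial_\omega^k\Psi|\le C\Psi\langle\omega\rangle^{-k}$ and $|\partial_\omega^k(\widehat\varphi(\ell\omega))|\le C\langle\omega\rangle^{-k}$. Two integrations by parts and Minkowski's inequality give
$$
\|v\|_{L^2(-\infty,0)}\le C\ell^{1/2}\int_{|\omega|\le\sigma'/\ell}\langle\omega\rangle^{-2}\|\Psi^{-2}\|_{L^2(-\infty,0)}\,d\omega\le C\ell^{1/2}\int_{|\omega|\le\sigma'/\ell}\frac{d\omega}{\langle\omega\rangle}\le Cs^{-3/2}\ln s.
$$
Lemma \ref{lem-dist} concludes the proof.
\end{proof}

\section{Step controls of the linearized KdV system - Proof of Theorem \ref{thm-step}}\label{sect-step}

Assertion a) is proved in Steps 1--3, and Assertions b) and c) in Steps 4 and 5.

If $D^-(\Lambda)>D_L$, then \eqref{cond-D} holds for some $D>D_L$ and $R\ge1$. In Steps 1--3, constants depend only on $L$, $D$, and $d$; in particular, they do not depend on $R$ or $T$. Set $\beta=D-D_L$. Let $F=F_\phi$ with $\|F\|=1$, and set $\eps=\|PF\|$. By \eqref{obs}, we must prove that $\eps\ge e^{-CR}$.

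The function $W(s)=\int_0^{s^{-2}}f_\phi\,dt$ extends holomorphically to $|\arg z|<\pi/8$, and
\be\label{W}
W'(z)=-\sqrt2\,z^{-3/2}F(z),\qquad|W(s)|\le\tau(s)/s\ \mbox{ for }s>0.
\ee
By the description of $P$,
\be\label{W-nodes}
W(s_j)=\sqrt2\int_{s_j}^\infty x^{-3/2}PF(x)\,dx,\qquad\mbox{so that}\quad|W(s_j)|\le\eps/s_j.
\ee
By \eqref{cond-D}, Lemma \ref{lem-interp} applies to $X=(\Lambda-s)\cap(-h,h)$ whenever $s\ge h\ge CR$.

\medskip
\noindent{\it Step 1:} We prove that, for some $c_1,C_1>0$,
\be\label{tail}
\tau(s)\le e^{-c_1s}+e^{C_1s}\eps\quad\mbox{for }s\ge C_1R.
\ee
Let $K$ be given by Proposition \ref{pro-PP} with $\eta=\beta/4$. Let $h\ge CR$ and $s\ge Kh$. Choose $s_*\in\Lambda\cap(s-h,s+h)$ and set $G(z)=s^{3/2}(W(s+z)-W(s_*))$. Integrating \eqref{W} along a segment, we get
$$
|G(z)|\le Ch\,\cM_hF(s)\,e^{\sigma|\im z|}\quad\mbox{for }|z|\le h.
$$
By \eqref{W-nodes}, $|G|\le Ch^{1/2}\|PF\|_{L^2(s-h,s+h)}$ on $X$. Since $|F(s)|\le|G'(0)|$, Lemma \ref{lem-interp} and Cauchy's estimate yield
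$$
|F(s)|\le Che^{-\beta h}\cM_hF(s)+e^{Ch}\|PF\|_{L^2(s-h,s+h)}.
$$
Taking the norm in $L^2(Kh,\infty)$ gives $\tau(Kh)\le Che^{-3\beta h/4}+e^{Ch}\eps$, which implies \eqref{tail}.

\medskip
\noindent{\it Step 2:} We improve the rate of decay. Call $a\ge0$ \emph{admissible} if there is $K_a\ge1$, depending only on $a$, $L$, $D$, and $d$, such that
\be\label{admissible}
\tau(s)\le e^{K_aR-as}\quad\mbox{for every }s\ge0\mbox{ with }\eps\le e^{-K_as}.
\ee
The value $0$ is admissible. Fix $\delta\le\delta_0$ with $C_0\delta^{1/2}\le\beta/4$. We claim that if $a\in[0,\sigma]$ is admissible, then so is $a'=a+\beta\delta/2$. In this step constants may also depend on $a$.

Set $b=K_aR$ and let $K$ be given by Proposition \ref{pro-band}. Assume that $s\ge K'R$ and $\eps\le e^{-K's}$, where $K'$ is large. By \eqref{admissible}, condition \eqref{decay} holds with $\rho=Ks$. Set $h=\delta s$ and
$$
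G(z)=e^{a(s+z)}W(s+z).
$$
We bound $W(s+\re z)$ by \eqref{W} and \eqref{decay}, and then integrate $W'$ vertically using Proposition \ref{pro-band}. This gives
$$
|G(z)|\le2e^{b+\beta h/4}e^{\sigma|\im z|}\quad\mbox{for }|z|\le h.
$$
By \eqref{W-nodes}, $|G|\le e^{2as}\eps$ on $X$. For large $K'$, Lemma \ref{lem-interp} shows that
$$
\sup_{|z|\le1}|G(z)|\le2e^{b-3\beta h/4}+2e^{(2a+4\delta/d-K')s}\le3e^{b-3\beta h/4}.
$$
Cauchy's estimate and \eqref{W} give $|F(s)|\le Cs^{3/2}e^{b-as-3\beta\delta s/4}$. Enlarging $K'$, we conclude that
\be\label{pointwise}
|F(s)|\le e^{b-a's}\quad\mbox{whenever }s\ge K'R\mbox{ and }\eps\le e^{-K's}.
\ee

Let $m=1+a'/c_1$. Assume now that $s\ge K''R$ and $\eps\le e^{-K''s}$, with $K''$ large. Using \eqref{pointwise} on $(s,ms)$ and \eqref{tail} at $ms$, we find
$$
\tau(s)\le Ce^{b-a's}+e^{-c_1ms}+e^{C_1ms}\eps\le C'e^{b-a's}.
$$
For $s\le K''R$, we simply have $\tau(s)\le1\le e^{a'K''R-a's}$. Hence $a'$ is admissible.

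The increment $\beta\delta/2$ does not depend on $a$. After a number of steps depending only on $L$ and $D$, we reach an admissible value $a>\sigma$.

\medskip
\noindent{\it Step 3:} End of the proof of Assertion a). Fix this value of $a$, so that $q>L$, and set $b=K_aR$. Let $\rho=AR$ with $A$ large, and suppose that $\eps\le e^{-K_a\rho}$. Then \eqref{decay} holds.

Apply Lemma \ref{lem-N} with $\alpha=0$, for which $w=-2(q-L)$. In the sector $0\le\arg\kappa\le2\pi/3$ we have $\re(e^{-i\pi/3}\kappa)\ge|\kappa|/2$, and $\kappa^3$ covers the whole plane. Therefore
$$
\ln|N(\lambda)|\le C+b-(q-L)|\lambda|^{1/3}+C\rho^{-1/3}|\lambda|^{4/9}\quad\mbox{for all }\lambda\in\mathbb C.
$$
For a small $c_2>0$, this gives $|N|\le Ce^{b-c\rho}$ on the circle $|\lambda|=(c_2\rho)^3$. By the maximum principle, the same bound holds inside the circle.

On the part of $\Gamma_0$ inside the circle, $\re\lambda\le0$. On the rest of $\Gamma_0$, $\re\lambda\le-|\lambda|/2$. There, by \eqref{N-crude}, the integrand of \eqref{contour} is at most $Ce^{-|\lambda|^{1/3}}$ for $t\ge C_2\rho^{-2}$, if $C_2\ge1$ is large. Consequently
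$$
|f_\phi(t)|\le Ce^{b-c\rho}\quad\mbox{for }t\ge C_2\rho^{-2}.
$$
By \eqref{decay}, we also have $\|f_\phi\|_{L^2(0,C_2\rho^{-2})}\le e^{b-c\rho}$. Inequality \eqref{Rosier} now gives
$$
1\le C\|f_\phi\|_{L^2(0,1)}\le Ce^{(K_a-cA)R}.
$$
This is false for a large $A$ depending only on $L$, $D$, and $d$. Hence $\eps>e^{-K_aAR}$, and Assertion a) is proved.

\medskip
\noindent{\it Step 4:} Proof of Assertion b). We construct a sequence such that
\be\label{singular}
F_n\in\cH,\qquad\|F_n\|\to1,\qquad F_n\rightharpoonup0,\qquad\|PF_n\|\to0,
\ee
which contradicts \eqref{obs}. Choose $D^-(\Lambda)<D'<D''<D_L$. Since $\pi D''<\sigma$, there is a real even $\widehat\varphi\in C_c^\infty(-\sigma,\sigma)$ such that $\sum_k\widehat\varphi(\xi+2\pi D''k)^2$ is a positive constant. After normalization, the functions $\varphi(\cdot-k/D'')$, $k\in\mathbb Z$, are orthonormal in $L^2(\mR)$.

There are open intervals $I_n\subset(0,\infty)$ with $|I_n|\to\infty$ and $\#(\Lambda\cap I_n)\le D'|I_n|$. At most $D'|I_n|+1$ gaps of $\Lambda$ meet $I_n$. Let $Z_n$ be the set of points $k/D''\in I_n$ at distance at least $|I_n|^{1/2}$ from the ends of $I_n$. For large $n$, $\#Z_n>D'|I_n|+1$. Hence there is
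$$
G_n=\sum_{x\in Z_n}c_x\varphi_x,\qquad\sum c_x^2=1,
$$
such that $PG_n=0$ on every gap meeting $I_n$. By the rapid decay of $\varphi$, the norm of $\sum c_x\varphi(\cdot-x)$ in $L^2(\mR\setminus I_n)$ tends to $0$. Thus $\|G_n\|\to1$ and $\|PG_n\|\to0$. Since $\min Z_n\to\infty$, we have $G_n\rightharpoonup0$, and Proposition \ref{pro-packet} gives
$$
\dist(G_n,\cH)^2\le C\sum_{x\in Z_n}x^{-2}\to0.
$$
Then $F_n=\Pi G_n$ satisfies \eqref{singular}.

\medskip
\noindent{\it Step 5:} Proof of Assertion c). Here constants may depend on $\Lambda$. Fix a large number $A$. For each $k\ge1$, add to $\Lambda$ a point within distance $d$ of $kA$ and at distance at least $d/2$ from $\Lambda$. We obtain a separated set $\Lambda'\supset\Lambda$ with bounded gaps and $D^+(\Lambda')<D_L$. The space $\cU_\Lambda^*$ has infinite codimension in $\cU_{\Lambda'}^*$. Choose $\sigma'\in(\pi D^+(\Lambda'),\sigma)$ and a real even $\widehat\varphi\in C_c^\infty(-\sigma,\sigma)$ equal to $1$ on $[-\sigma',\sigma']$.

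Let $V$ be a compactly supported step function with jumps $c_j$ at the points $s_j'$ of $\Lambda'$. Then $i\xi\widehat V(\xi)=\sum c_je^{-is_j'\xi}$. Both inequalities of Lemma \ref{lem-BK} together give
$$
\int_{|\xi|>\sigma'}|\widehat V|^2\le C\sum|c_j|^2\le C\int_{|\xi|<\sigma'}|\widehat V|^2.
$$
Hence $\|V\|\le C\|V*\varphi\|$. By density, this holds for all such step functions in $L^2$.

For $U\in\cU_{\Lambda'}^*$, let $V$ be the step function whose value on each gap is the limit of $U$ at the left end of that gap. The map $U\mapsto U-V$ is an orthogonal sum of rank one operators with norms $O(1/s_j')$, so it is compact. Extending functions by zero to $\mR$, we also have
$$
(U*\varphi)(s)=((\Pi U)*\varphi)(s)+\langle U,(I-\Pi)\varphi_s\rangle.
$$
By Proposition \ref{pro-packet} and the decay of $\varphi$, $\int_\mR\|(I-\Pi)\varphi_s\|^2ds<\infty$. The last term therefore defines a Hilbert--Schmidt operator. Altogether, there are compact operators $\mathcal K_1,\mathcal K_2$ such that
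$$
\|U\|\le C\|\Pi U\|+\|\mathcal K_1U\|+\|\mathcal K_2U\|\quad\mbox{for }U\in\cU_{\Lambda'}^*.
$$
Thus $\Pi$ has a finite dimensional kernel in $\cU_{\Lambda'}^*$, and $\Pi\,\cU_\Lambda^*$ is closed. It follows that $\Pi\,\cU_\Lambda^*$ has infinite codimension in $\Pi\,\cU_{\Lambda'}^*$, hence in $\cH$.

By \eqref{duality}, the space $\mathcal R$ of states reachable from $0$ is $\{J\phi;\,F_\phi\in\Pi\,\cU_\Lambda^*\}$. This proves the first statement. The data which can be steered to $0$ form the closed subspace $S(T)^{-1}\mathcal R$. By \eqref{duality}, they are orthogonal to $JS(T)\phi$ whenever $J\phi\perp\mathcal R$. Since $S(T)$ is injective, this subspace has infinite codimension. \qed

\begin{remark}\rm
Apply Steps 1--3 to \eqref{regular} with $\nu=2D_L$ and $T=s^{-2}$. Since $\|PF\|\le\tau(s)$, we obtain
\be\label{gap}
\|F\|\le e^{C(1+s)}\|F\|_{L^2(s,\infty)}\quad\mbox{for all }F\in\cH,\ s>0,
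\ee
with $C=C(L)$. This is the upper bound of \cite{Nguyen,NX}, written as an observability inequality.
\end{remark}

\section{Controls on measurable sets of times - Proof of Theorem \ref{thm-meas}}\label{sect-meas}

In this section, constants depend only on $L$ and $T_0$.

\medskip
\noindent{\it Step 1:} Proof of Assertion a). Let $E'=T-E$. By \eqref{duality} and the Hahn--Banach theorem, it suffices to prove that
\be\label{obs-L1}
\|S(T)\phi\|\le e^{C/\sqrt{|E|}}\|f_\phi\|_{L^1(E')}\quad\mbox{for }\phi\ne0.
\ee
Write $f=f_\phi$. By Lemma \ref{lem-Laplace}, the function
$$
\psi(t)=\ln\big(\|S(t)\phi\|/\|f\|_{L^1(E')}\big)
$$
is finite. It is continuous and nonincreasing.

Let $I=[t,t+r)$ with $20r\le t\le T$, and assume that $\gamma:=|E'\cap I|/r>0$. Applying \eqref{gap} to $S(t)\phi$ and \eqref{sector} to $S(t-20r)\phi$, we get
$$
\sup_I|f|\ge e^{-C/\sqrt r}\|S(t)\phi\|,\qquad\sup_{\dist(z,I)<5r}|f(z)|\le e^{C/\sqrt r}\|S(t-20r)\phi\|.
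$$
Lemma \ref{lem-Remez} then gives $C_1\ge1$ such that
\be\label{local}
\psi(t)\le C_1\ln(2/\gamma)\big(r^{-1/2}+\psi(t-20r)-\psi(t)\big).
\ee

For $k>0$, consider the interval $Q=\{t\in[0,T];\,k\le\psi(t)\le2k\}$. We claim that
\be\label{level}
|E'\cap Q|\le Ck^{-2}.
\ee
Assume that $Q\ne\emptyset$. Set $A=6C_1$ and $r_i=2^iA^2k^{-2}$ for $i\ge0$. Starting from the left end of $Q$, cover $Q$ by consecutive half-open intervals of length $r_i$, called intervals of generation $i$. Such an interval $I=[t,t+r_i)$ is \emph{good} if
$$
[t-20r_i,t+r_i]\subset Q\quad\mbox{and}\quad\psi(t-20r_i)-\psi(t)\le\frac{k}{A(i+1)},
$$
and \emph{bad} otherwise. Since $\psi$ drops by at most $k$ on $Q$, there are at most $22+20A(i+1)$ bad intervals of generation $i$.

For a good interval with $\gamma>0$, inequality \eqref{local} and the bound $2^{-i/2}\le2/(i+1)$ give
$$
k\le C_1\ln(2/\gamma)\,\frac{3k}{A(i+1)}.
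$$
Hence $|E'\cap I|\le2e^{-2(i+1)}r_i\le4^{-i}r_i$ for every good interval.

For large $i$, all intervals are bad. Thus each point of $Q$ lies either in a bad interval of generation $0$, or in a good interval contained in a bad one of the next generation. Consequently
$$
|E'\cap Q|\le Cr_0+C\sum_{i\ge0}(i+2)4^{-i}r_i\le Cr_0,
$$
which is \eqref{level}.

If $\psi(T)\le0$, then \eqref{obs-L1} is clear. Otherwise, sum \eqref{level} over $k=2^j\psi(T)$, $j\ge0$. This gives $|E|\le C\psi(T)^{-2}$, which is \eqref{obs-L1}.

\medskip
\noindent{\it Step 2:} Sufficiency in Assertion b). We adapt the argument of \cite{Kov}. Assume \eqref{cond-thick}, let $F\in\cH\setminus\{0\}$, and let $K$ be given by Proposition \ref{pro-PP} with $\eta=1$. For $s\ge6KR$, apply Lemma \ref{lem-Remez} with $I=(s,s+R)$ and $M=e^{6\sigma R}\cM_{6R}F(s)$. Let $A\ge1$. Distinguishing whether $\sup_I|F|\le e^{-AR}M$ or not, we obtain
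$$
|F(s)|\le e^{(6\sigma-A)R}\cM_{6R}F(s)+(2/\gamma)^{CAR}R^{-1/2}\|F\|_{L^2(E^*\cap I)}.
$$
Take the norm in $L^2(6KR,\infty)$ and use \eqref{gap}. With $C$ independent of $A$, this gives
$$
\|F\|\le e^{(C-A)R}\|F\|+(2/\gamma)^{CAR}\|F\|_{L^2(E^*)}.
$$
The choice $A=C+1$ yields \eqref{obs} with the announced constant.

\medskip
\noindent{\it Step 3:} Necessity in Assertion b). If $E^*$ is not thick, there are $x_n\ge n$ such that $|E^*\cap(x_n-n,x_n+n)|\to0$. Take $\varphi$ as in Proposition \ref{pro-packet}, with $\|\varphi\|=1$. Then $\|\varphi_{x_n}\|_{L^2(E^*)}\to0$, and $F_n=\Pi\varphi_{x_n}$ satisfies \eqref{singular}. Hence \eqref{obs} fails. \qed

\begin{remark}\rm
Inequality \eqref{obs-L1} is related to the Remez inequality of Borwein and Erd\'elyi for M\"untz spaces \cite{BE}, which was used for the heat equation in \cite{MRT}. As in \cite{MS}, it implies the bang-bang property for \eqref{sys}. Suppose that $u$ steers $y_0\ne0$ to $0$ in the least time $T$ possible under the constraint $|u|\le M$. Suppose also that $|u|\le M-\eta$ on a set $E\subset(\eta,T)$ of positive measure, for some $\eta>0$. For small $h>0$, Assertion a) gives a control $v$ supported in $E-h$, with $|v|\le\eta$, which steers $y_0-y(h,\cdot)$ to $0$ in time $T-h$. Then $u(\cdot+h)+v$ contradicts the minimality of $T$. Hence $|u|=M$ almost everywhere.
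\end{remark}

\section{The nonlinear KdV system - Proof of Theorem \ref{thm-NL}}\label{sect-NL}

Constants $c,C$ again depend only on $L$ and $T_0$. For $z\in X_T$, let $\cG(z)$ solve \eqref{sys} with zero data and with the right-hand side $-(z^2/2)_x$. A solution of \eqref{sys-NL} is a function $y\in X_T$ such that $y=y^{\rm lin}+\cG(y)$, where $y^{\rm lin}$ solves \eqref{sys}.

If $y_t+y_x+y_{xxx}=g_x$ with homogeneous boundary conditions, then
$$
\frac d{dt}\int_0^L(1+x)y^2+y_x(t,0)^2+3\int_0^Ly_x^2=\int_0^Ly^2-2\int_0^Lg\,\big((1+x)y\big)_x.
$$
Hence, for $z_1,z_2\in X_T$,
\be\label{bilinear}
\|\cG(z_1)-\cG(z_2)\|_{X_T}\le C\|z_1^2-z_2^2\|_{L^2_tL^2_x}\le C\big(\|z_1\|_{X_T}+\|z_2\|_{X_T}\big)\|z_1-z_2\|_{L^2_tL^\infty_x}.
\ee
We also have $\|z\|_{L^2_tL^\infty_x}\le C\|z\|_{X_T}$ and $\|y^{\rm lin}\|_{X_T}\le C(\|y_0\|+\|u\|)$.

\medskip
\noindent{\it Step 1:} Proof of Assertion a). We use the fixed point scheme of \cite{Rosier}. Let $\mathcal L:L^2(0,L)\to\cU$ be the control operator given by \eqref{obs}, so that $\|\mathcal L\|\le M$. For $z\in X_T$, set
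$$
u_z=\mathcal L\big(y_1-S(T)y_0-\cG(z)(T,\cdot)\big),
$$
and let $y_z^{\rm lin}$ be the corresponding solution of \eqref{sys}. The function $y_z^{\rm lin}+\cG(z)$ equals $y_0$ at time $0$ and $y_1$ at time $T$.

Consider the ball $\|z\|_{X_T}\le C_1Me$, with $C_1$ large. If $M^2e$ is small, then \eqref{bilinear} gives $\|\cG(z)\|_{X_T}\le e$ and $\|u_z\|\le2Me$ on this ball. The map $z\mapsto y_z^{\rm lin}+\cG(z)$ thus preserves the ball, and its Lipschitz constant there is at most $CM^2e<1$. Its fixed point is the required solution.

\medskip
\noindent{\it Step 2:} Proof of Assertion b). The argument is in the spirit of \cite{BMS}. For $m\ge1$, let $Y_m$ be the set of solutions starting from $y_0$ with $\|y\|_{X_T}\le m$, $u\in\cU$, and $\|u\|\le m$. For $y\in Y_m$, the derivative $y_t$ is bounded in $L^2((0,T);H^{-2}(0,L))$. By the Aubin--Lions lemma, $Y_m$ is relatively compact in $L^2_tL^\infty_x$. By \eqref{bilinear}, the set $\{\cG(y)(T,\cdot);\,y\in Y_m\}$ is then relatively compact in $L^2(0,L)$.

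In both cases of Assertion b), we have constructed $F_n=F_{\phi_n}$ satisfying \eqref{singular}. By \eqref{duality},
$$
\sup_{y\in Y_m}|\langle y(T,\cdot),J\phi_n\rangle|\le m\|PF_n\|+\sup_{y\in Y_m}\big|\langle S(T)y_0+\cG(y)(T,\cdot),J\phi_n\rangle\big|\to0.
$$
Since $\|\phi_n\|\to1$, the closure of $\{y(T,\cdot);\,y\in Y_m\}$ contains no ball. The set of all final states is the union of these sets over $m\in\mathbb N_*$, and is therefore meagre.

\medskip
\noindent{\it Step 3:} Proof of Assertion c). We iterate in time, as in \cite{LTT,Marbach}. Choose a density point $\theta<T$ of $E$ such that $|E\cap(0,\theta)|>|E|/2$. Set $\theta_0=0$ and $\theta_n=\theta-2^{-n}h$ for $n\ge1$. For small $h$,
$$
|E\cap(0,\theta_1)|\ge|E|/2\quad\mbox{and}\quad|E\cap(\theta_n,\theta_{n+1})|\ge2^{-n-2}h\ \mbox{ for }n\ge1.
$$
Let $M_n\ge1$ be the constant in \eqref{cost-E} for the set $E\cap(\theta_n,\theta_{n+1})$. Then $M_0\le e^{C/\sqrt{|E|}}$ and $M_n\le e^{B2^{n/2}}$, where $B$ depends on $E$.

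On $(\theta_n,\theta_{n+1})$, apply to \eqref{sys-NL} the linear null control of the current state given by Theorem \ref{thm-meas}. Set $e_n=\|y(\theta_n,\cdot)\|$. As long as $M_ne_n\le c$, estimate \eqref{bilinear} gives a solution on this interval with norm at most $CM_ne_n$, and
$$
e_{n+1}\le C_2M_n^2e_n^2
$$
for some $C_2\ge1$. By induction, $e_n\le(B_1e_0)^{2^n}$, where
$$
\ln B_1=\sum_{k\ge0}2^{-k-1}\ln(C_2M_k^2)<\infty.
$$
If $e_0$ is small enough, the construction continues for all $n$, and $\sum_{n\ge1}M_ne_n\le e_0$. Extend $y$ and $u$ by zero after $\theta$. Then $y\in X_T$ solves \eqref{sys-NL}, $y(T,\cdot)=0$, and $\|u\|_{L^\infty(0,T)}\le M_0e_0$. \qed

\appendix

\section{Proof of Lemma \ref{lem-interp}}

Let $x_1<\cdots<x_n$ be the points of $X$ and set $m=\max_X|G|$. Let $Q$ be the Lagrange interpolation polynomial of $G$ on $X$. Since $\prod_{k\ne j}|x_j-x_k|\ge d^{n-1}(j-1)!\,(n-j)!$, we have, for $|z|\le h$,
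$$
|Q(z)|\le m\sum_{j=1}^n\frac{(2h/d)^{n-1}}{(j-1)!\,(n-j)!}=m\,\frac{(4h/d)^{n-1}}{(n-1)!}\le me^{4h/d}.
$$
The function $H=G-Q$ vanishes on $X$, and $|H(z)|\le M'e^{\sigma|\im z|}$ with $M'=M+me^{4h/d}$.

Let $|z|\le1$ and $H(z)\ne0$. For $2R\le r\le h-1$, the disc of centre $z$ and radius $r$ contains $(-(r-1),r-1)$, hence at least $2D(r-1)$ zeros of $H$. The mean of $\sigma|\im(\cdot)|$ on the circle of centre $z$ and radius $h-1$ is at most $\sigma+2\sigma h/\pi$. By Jensen's formula,
$$
\ln\frac{|H(z)|}{M'}\le\sigma+\frac{2\sigma h}\pi-2D\int_{2R}^{h-1}\frac{r-1}r\,dr\le-2\beta h+\sigma+2D(3R+\ln h).
$$
The right-hand side is at most $-\beta h$ if $h\ge CR$ with $C=C(\sigma,D)$ large. Therefore
$$
|G(z)|\le e^{-\beta h}M'+me^{4h/d}\le e^{-\beta h}M+2me^{4h/d}.
$$
This proves the lemma. \qed

\end{document}
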